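\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\del}{\mathsf{Del}}
\newcommand{\ins}{\mathsf{Ins}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\perr}{\mathsf{P_{err}}}
\newcommand{\cp}{\mathsf{Cap_{eo}}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\rate}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{The Error Rate of Supersequence and Subsequence Decoding over Many Deletion or Insertion Channels}}
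\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a uniformly random $q$-ary word of length $n$ which is sent over $t$ independent deletion channels, or over $t$ independent insertion channels, with a fixed error probability $p$. The decoder returns a shortest common supersequence of the outputs in the first case and a longest common subsequence in the second. We prove that for every tie-breaking rule the Levenshtein error rate is $t^{-\alpha+o(1)}$ as $t\to\infty$, uniformly in $n\ge\ln^2t$. Here $\alpha=\ln q/\ln\frac1{1-p}$ for deletions with $p<\frac{q-1}{q+1}$, and $\alpha=\ln q/\ln\frac1{1-p/q}$ for insertions with any $p<1$. The upper bound comes from a stability theorem for all words consistent with the outputs, so it also holds for the maximum-likelihood decoder over words of length $n$. In the same range of $p$, the supersequence and subsequence decoders become exact at $t=n^{1/\alpha+o(1)}$, and the erasures-only capacity of $t$ deletion channels is $1-t^{-\alpha+o(1)}$. Lastly, the bound on $p$ cannot be raised: for deletions with $p>\frac{q-1}{q+1}$, the error rate of the supersequence decoder stays bounded away from zero until $t$ is exponential in $n$.
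\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Sequence reconstruction} is the task of recovering a word from several noisy copies, called \emph{traces}. Levenshtein~\cite{L01} asked how many distinct copies leave a single candidate in the worst case. The \emph{trace reconstruction problem}~\cite{BKKM04} asks how many random copies allow recovery with high probability. In DNA storage the number of copies is dictated by the sequencing process, and so the relevant question is how the error of a given decoder depends on this number.

Sabary, Yaakobi, and Yucovich~\cite{SYY20} took up this question for two deletion channels and for two insertion channels. The procedure they describe lists the \emph{shortest common supersequences} (\emph{SCS}) of the outputs, or the \emph{longest common subsequences} (\emph{LCS}) in the case of insertions, and selects the most likely one. For small $p$ they estimate its error rate, attribute the errors to runs and to alternating sequences, and ask what happens with more channels. Decoders of this type also underlie practical algorithms for DNA storage~\cite{SYSY24}. When $p$ is fixed, their analysis cannot be reduced to a list of local error patterns, since the competing word is chosen after the traces are seen and may be aligned with each of them differently.

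Much is known about other decoders. A random binary word can be recovered exactly from $n^{o(1)}$ traces~\cite{HPPZ20}, and an arbitrary one from quasipolynomially many~\cite{BVW26}. Chase and Peres~\cite{CP21} reach any fixed error rate with a constant number of traces. Chen et al.~\cite{CDLSS22} show that the best error rate is $(pt)^{\Theta(t)}$ when $pt$ is at most a small constant, and codes for a constant number of traces are given in~\cite{BLS20}. These results rely on specially designed algorithms. The work closest to ours is that of Chakraborty, Das, and Krauthgamer~\cite{CDK21}. They show that for small $p$ an edit-distance median of three traces of a random word is close to that word, and they conjecture that its error rate decays polynomially in the number of traces. As for the SCS, Jiang and Li~\cite{JL95} found that for many \emph{independent} random words it is about $\frac{q+1}2$ times as long as each word.

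This paper determines the exponent of the error rate of SCS and LCS decoding for fixed $p$ and a growing number $t$ of channels. Let
$$\alpha=\frac{\ln q}{\ln(1/r)},\qquad r=\begin{cases}1-p&\text{for deletions,}\\ 1-p/q&\text{for insertions,}\end{cases}$$
and for deletions assume $p<\frac{q-1}{q+1}$. Runs alone cause an error rate of $t^{-\alpha+o(1)}$, and we prove that all other patterns together do not change this exponent (Theorem~\ref{th:err}). More generally, every common supersequence $\bfz$ of $t$ deletion traces of a uniformly random word $\bfx$ satisfies
$$d_L(\bfx,\bfz)\le O(\ln t)\cdot\big(|\bfz|-n+B_n\big),$$
where $B_n$ does not depend on $\bfz$ and has mean at most $nt^{-\alpha+o(1)}$. The analogous statement holds for insertions (Theorem~\ref{th:stab}). This yields the number of channels needed for exact decoding, and the exponent of the redundancy needed by deletion codes whose decoder is never wrong (Theorem~\ref{th:cap}). It also bounds the error rate of the maximum-likelihood (ML) decoder, although we do not claim that this bound is tight. Alternating sequences play a different role: they cause SCS decoding to break down when $p>\frac{q-1}{q+1}$ (Theorem~\ref{th:thr}). For the DNA alphabet this threshold is $3/5$.

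The paper proceeds as follows. Section~\ref{sec:defs} sets up a notation which covers both channels, and Section~\ref{sec:basic} proves their basic properties. Section~\ref{sec:local} identifies the exponent $\alpha$ for short words. Section~\ref{sec:far} rules out competitors which are far from the transmitted word. The two are combined in Section~\ref{sec:main}, which contains the main results. Section~\ref{sec:thr} treats large deletion probabilities, and Section~\ref{sec:conc} lists open problems.

\section{Definitions and Preliminaries}\label{sec:defs}

Fix $q\ge2$ and $0<p<1$. Let $\Sigma_q=\{0,\ldots,q-1\}$ and $[n]=\{1,\ldots,n\}$. For an interval $I=(a,b]=\{a+1,\ldots,b\}$, the \emph{factor} of $\bfw$ on $I$ is written $\bfw_I$ or $\bfw(a,b]$. The \emph{Levenshtein distance} $d_L$ counts insertions and deletions. We use the standard fact that for large $\ell$, a ball of radius $\eta\ell$ around a word of length at most $4\ell$ has at most $e^{\zeta\ell}$ elements, where $\zeta\to0$ as $\eta\to0$. The letters $c,C$ denote positive constants which may change between occurrences. They never depend on $t$ or on the lengths of words.

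Both channels replace each symbol $w_i$, independently, by a word $\bfy_{(i)}$, and the trace $\bfy$ is the concatenation of these words. With probability $1-p$ we have $\bfy_{(i)}=w_i$, and position $i$ is called \emph{noiseless}. Otherwise $\bfy_{(i)}$ is empty in the \emph{deletion channel} $\del(p)$, and it is $w_i$ preceded by a uniformly random symbol in the \emph{insertion channel} $\ins(p)$. For a trace, $\bfy_I$ denotes the part produced by the input positions in $I$.

We say that $\bfv$ \emph{explains} $\bfy$, and write $\bfy\preceq\bfv$, if $\bfv$ is a supersequence of $\bfy$ in the deletion case and a subsequence of $\bfy$ in the insertion case. This relation is transitive. Moreover, $\bfy\bfy'\preceq\bfv$ if and only if $\bfv$ splits into two factors which explain $\bfy$ and $\bfy'$. Put $s=1$ for deletions and $s=-1$ for insertions, and define the \emph{excess} of $\bfv$ over $\bfw$ by
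$$\ex(\bfw,\bfv)=s\,(|\bfv|-|\bfw|).$$
If $\bfw\preceq\bfv$ then $d_L(\bfw,\bfv)=\ex(\bfw,\bfv)$. If $\bfv$ explains some trace of $\bfw$, then
\begin{equation}\label{eq:triv}
\ex(\bfw,\bfv)\ge-|\bfw|,\quad d_L(\bfw,\bfv)\le4|\bfw|+\ex(\bfw,\bfv).
\end{equation}
The probability that a trace $\bfy$ of $\bfw$ refutes $\bfv$ is denoted by
$$f(\bfw,\bfv)=\pr\{\bfy\not\preceq\bfv\mid\bfw\text{ trans.}\}.$$

The transmitted word $\bfx$ is uniform in $\Sigma_q^n$, and $\bfy^1,\ldots,\bfy^t$ are its traces over $t$ independent channels. A word is \emph{consistent} if it explains all $t$ traces. It is \emph{parsimonious} if it has the least excess over $\bfx$ among the consistent words, that is, if it is an SCS for deletions or an LCS for insertions. A \emph{parsimony decoder} returns a parsimonious word, chosen by any rule. The \emph{error rate} of a decoder $\cD$ is
$$\perr(n,t,\cD)=\tfrac1n\,\E\,d_L\big(\bfx,\cD(\bfy^1,\ldots,\bfy^t)\big).$$

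In~\cite{SYY20} a symbol may also be inserted after the last position. That model reduces to ours by appending a random symbol to $\bfx$, to every trace, and to every candidate, which preserves consistency, excess, and distance. Hence Theorem~\ref{th:err} holds for it as well.

The channel is called \emph{subcritical} if it is $\ins(p)$, or if it is $\del(p)$ with $p<\frac{q-1}{q+1}$. \emph{This is assumed throughout Sections~\ref{sec:basic}--\ref{sec:main}.} The numbers $r$ and $\alpha$ are as in the introduction, so $r^{-\alpha}=q$.

\section{The Deletion and Insertion Channels}\label{sec:basic}

This section studies a single trace. Whether $\bfv$ explains it can be decided greedily. Extend $\bfv$ in both directions by the alternating sequence $0,1,\ldots,q-1,0,1,\ldots$, place a \emph{pointer} at position $0$, and read the trace symbol by symbol. For deletions, the pointer jumps to the next occurrence of the symbol read. For insertions, it advances by one if the symbol read is the \emph{awaited} symbol, namely the next one in $\bfv$, and otherwise it stays. If the pointer is at $j$ after reading $\bfy_{(0,i]}$, its \emph{lag} at time $i$ is $\Lambda_i=s(j-i)$.

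Position $i$ is \emph{neutral} if it is not deleted or, for insertions, if the awaited symbol is not inserted there. At a neutral position the pointer moves as it would without noise, and the lag does not decrease.

\begin{claim}\label{cl:ptr}
Let $\bfy$ be a trace of $\bfw\in\Sigma_q^N$.
\begin{enumerate}
\item[(a)] $\bfy\preceq\bfv$ if and only if $\Lambda_N\le\ex(\bfw,\bfv)$. Also, $\Lambda_i\ge\Lambda_{i-1}-1$ for all $i$.
\item[(b)] Assume $\Lambda_i\ge a$. If $\bfy_{(i,i']}$ is not explained by $\bfv(i+sa,\,i'+s(b-1)]$, whose excess over $\bfw(i,i']$ is $b-a-1$, then $\Lambda_{i'}\ge b$.
\item[(c)] The positions are neutral independently with probability $r$, and $\Lambda_N$ is a nondecreasing function of the set of neutral positions. If $\bfw\not\preceq\bfv$ then $f(\bfw,\bfv)\ge r^N$.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
The pointer marks the shortest prefix which explains the symbols read so far, or the longest one for insertions. Each of its moves is a nondecreasing function of its position. This gives (a), (b), and the monotonicity in (c). Given the past, a position is neutral with probability $r$, and if all positions are neutral then the pointer moves as it does on $\bfw$.
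\end{IEEEproof}

We first consider a competitor which does not depend on the transmitted word. The argument is the usual one for independent words, as in~\cite{JL95,DG06}.

\begin{lemma}\label{lm:free}
There are $\eps_0\in(0,1)$ and $c>0$ such that a fixed word of excess at most $\eps_0\ell$ explains the trace of a uniform $\bfu\in\Sigma_q^\ell$ with probability at most $e^{-c\ell}$.
\end{lemma}
\begin{IEEEproof}
For deletions, order the alphabet by next occurrence after the pointer. A retained symbol moves the pointer by at least its \emph{rank} in this order, and the ranks are independent and uniform in $[q]$. For insertions, each trace symbol is the awaited one with probability $1/q$, given the past. Hence $\Lambda_\ell$ dominates a sum of $\ell$ bounded i.i.d.\ variables, whose mean is $(1-p)\frac{q+1}2-1$ or $1-\frac{1+p}q$, respectively. The mean is positive, and Hoeffding's inequality applies.
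\end{IEEEproof}

The exponent $\alpha$ comes from a much finer version of this lemma, which rests on two inequalities. Let $\KL(\sigma\|r)$ be the binary relative entropy, and let $\rate(\mu)$ be the Cram\'er rate function of the uniform distribution on $[q]$, both in nats.

\begin{claim}\label{cl:ineq}
Let $r\le\sigma\le1$. For insertions $\alpha\KL(\sigma\|r)\le\KL(\sigma\|1/q)$, and for deletions $\alpha\KL(\sigma\|r)\le\rate(1/\sigma)$.
\end{claim}
\begin{IEEEproof}
The derivative of $\KL(\sigma\|r)/\ln(1/r)$ with respect to $r$ has the sign of $\KL(\sigma\|r)-\frac{\sigma-r}{1-r}\ln\frac1r$. By convexity in $\sigma$, this is nonpositive for $r\le\sigma$. For insertions $r\ge1/q$, and the first inequality follows. For deletions $r>r_0=\frac2{q+1}$. Thus, with $g(\sigma)=\sigma\rate(1/\sigma)\le\rate(1/\sigma)$, it suffices to prove
\begin{equation}\label{eq:ratio}
\frac{\KL(\sigma\|r_0)}{g(\sigma)}\le\frac{\ln(1/r_0)}{\ln q}\qquad(r_0<\sigma\le1).
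\end{equation}
Equality holds at $\sigma=1$. The numerator and denominator on the left vanish at $r_0$ together with their first derivatives. By the monotone form of l'H\^opital's rule, applied twice, it is enough to show that the ratio of their second derivatives is nondecreasing in $\sigma$.

Let $G,G'$ be independent with $\pr\{G=j\}\propto\tau^j$ on $[q]$, where $\tau$ is chosen so that the mean is $\mu=1/\sigma$, and let $V$ be the variance. Since $\rate''(\mu)=1/V$, the ratio in question is $V/(\mu(\mu-1))$. As $\mu$ increases with $\tau$, we must show that this is nonincreasing in $\tau$.

Given $d=G+G'$, the variable $G$ is uniform on $m_d=\min\{d-1,2q+1-d\}$ consecutive integers centered at $d/2$. Put $a_d=(m_d^2-1)/12$ and $b_d=((d-1)^2-1)/4$. Then
$$V=2\,\E a_d,\qquad \mu(\mu-1)=\E b_d-\E a_d.$$
We have $a_2=b_2=0$. The ratio $a_d/b_d$ equals $1/3$ for $3\le d\le q+1$ and decreases afterwards. Finally, $\E a_d/\E b_d$ is the average of $a_d/b_d$ with weights $m_db_d\tau^d$, so it is nonincreasing in $\tau$.
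\end{IEEEproof}

\begin{lemma}\label{lm:sharp}
Let $\ell\ge2$, let $\bfu$ be uniform in $\Sigma_q^\ell$, and let $\bfv$ be a fixed word of excess $-1$. Then $\E f(\bfu,\bfv)^{-\alpha}\le\ell^{C}$.
\end{lemma}
\begin{IEEEproof}
Let $k(\bfu)$ be the least $k$ such that $\bfv$ is refuted with probability at least $1/\ell$ when the neutral set is a uniformly random $k$-subset of $[\ell]$. Then $k(\bfu)\le\ell$, and by Claim~\ref{cl:ptr}(c),
$$f(\bfu,\bfv)\ge\ell^{-1}\pr\{\mathrm{Bin}(\ell,r)\ge k(\bfu)\}.$$
Thus the words with $k(\bfu)\le r\ell+1$ contribute at most $\ell^C$. For $k=\sigma\ell$ with $r<\sigma<1$, let $A=\{\bfu:k(\bfu)=k+1\}$. On $A$ we have $f\ge\ell^{-C}e^{-\ell\KL(\sigma\|r)}$, so it remains to prove
\begin{equation}\label{eq:count}
|A|\,q^{-\ell}\le Ce^{-\ell\alpha\KL(\sigma\|r)}.
\end{equation}
Let the neutral set $S$ be a uniformly random $k$-subset. For each $\bfu\in A$, the trace is explained with probability more than $1-1/\ell$.

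For insertions, the pointer must then advance $\ell+1$ times, so more than $k$ symbols of $\bfu$ are awaited when they are read. For uniform $\bfu\in\Sigma_q^\ell$ their number is $\mathrm{Bin}(\ell,1/q)$. Hence $|A|q^{-\ell}\le2e^{-\ell\KL(\sigma\|1/q)}$.

For deletions, a subsequence of $\bfv$ of length $k$ is determined by its $k$ ranks, whose sum is less than $\ell$. By the Chernoff bound there are at most $q^ke^{-k\rate(1/\sigma)}$ such subsequences. Take $\bfu$ uniform in $A$. Han's inequality~\cite{Han78} states that $H(\bfu_S\mid S)\ge\frac k\ell H(\bfu)$, and therefore
$$\sigma\ln|A|\le H(\bfu_S)\le\ln(2q)+k\ln q-k\rate(1/\sigma).$$
Hence $|A|q^{-\ell}\le Ce^{-\ell\rate(1/\sigma)}$. In both cases Claim~\ref{cl:ineq} gives~\eqref{eq:count}.
\end{IEEEproof}

We also need to know that a trace is rarely matched with a displaced copy of its source. For an interval $I$, one of $\bfx_I,\bfy_I$ is a subsequence of the other. Call the supersequence the \emph{long word}, and \emph{mark} those of its positions which the channel identifies with symbols of the other word. Thus the retained positions of $\bfx_I$, or the non-inserted positions of $\bfy_I$, are marked.

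The interval $I$ is \emph{shiftable} if all but at most $\eta_0|I|$ marked positions admit an increasing, symbol-preserving map into the long word which moves all of them strictly to the right, or all of them strictly to the left. Note that undoing a deletion or an insertion cannot make a non-shiftable interval shiftable.

\begin{lemma}\label{lm:shift}
There are $\eta_0,c_0>0$ such that, for uniform $\bfx$, every sufficiently long interval $I$ is shiftable with probability at most $e^{-c_0|I|}$.
\end{lemma}
\begin{IEEEproof}
Let $L=|I|$, and let $L'\le2L$ be the length of the long word. We have $1-p>1/q$ for deletions and $(1+p)/q<1$ for insertions. So for some $\gamma>0$, at least $L'/q+2\gamma L$ positions are marked, except with probability $e^{-cL}$. Given $L'$ and the marks, the long word is uniform.

Fix the discarded positions and a direction, say right. If a map exists, then the following scan finds one. Read the long word from left to right, and assign the current position to the first unassigned mark if that mark lies strictly to its left and carries the same symbol. Each step makes an assignment with conditional probability at most $1/q$. For $\eta_0\le\gamma$, the scan thus succeeds with probability at most $e^{-\gamma^2L}$. For small $\eta_0$ there are at most $e^{\gamma^2L/2}$ choices of discarded positions.
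\end{IEEEproof}

\section{The Most Confusable Word}\label{sec:local}

We now let the competitor depend on the transmitted word. Define
$$F(\bfw)=\min\{f(\bfw,\bfv):\bfv\ne\bfw,\ \ex(\bfw,\bfv)\le0\}.$$
The goal of this section is to show that the $\alpha$-th moment of $1/F$ is subexponential. The first step concerns a competitor which copies $\bfw$. For $\bfw\in\Sigma_q^L$, let $h(\bfw)=f(\bfw,\bfw(0,L-1])$ for deletions and $h(\bfw)=\min_{a\in\Sigma_q}f(\bfw,\bfw a)$ for insertions. For the empty word let $h=1$.

\begin{lemma}\label{lm:self}
If $2\le\ell\le N$, $L\le N$, and $\bfw$ is uniform in $\Sigma_q^L$, then $\E h(\bfw)^{-\alpha}\le N^{C(\ell+L/\ell)}$.
\end{lemma}
\begin{IEEEproof}
Run the pointer on $\bfv=\bfw a$, for any symbol $a$. We need a lower bound on $\pr\{\Lambda_L\ge0\}$. Let $m=\lfloor L/\ell\rfloor$ and $\bfu_j=\bfw((j-1)\ell,j\ell]$. We may assume $m\ge4$, since $h(\bfw)\ge r^L$.

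For $1\le k\le m-2$, start a noiseless pointer at time $k\ell$ with lag $-\ell$, and suppose that its lag $\lambda_i$ stays negative until time $L$. The sequence $(\lambda_i)$ is nondecreasing, so there are at most $(L+1)^\ell$ choices for it and it increases fewer than $\ell$ times. Whenever it does not increase, $w_i=v_{i+s\lambda_i}$. Thus $w_i$ copies a symbol at distance between $1$ and $\ell$, always on the same side. It follows that $\bfw(k\ell,L]$ belongs to a fixed set $A_k$ of size at most $(L+1)^\ell q^{2\ell}$. Let $A_{m-1}$ consist of all words of length $L-(m-1)\ell$; it obeys the same bound.

Let $k$ be the least index with $\bfw(k\ell,L]\in A_k$. We claim that
\begin{equation}\label{eq:self}
h(\bfw)\ge r^{L-(k-1)\ell}\prod_{j=2}^{k-1}f(\bfu_j,\bfv_j),
\end{equation}
where $\bfv_j=\bfw((j-1-s)\ell,(j-s)\ell-s]$. For $k=1$ this is $h\ge r^L$. For $k\ge2$ we have $\Lambda_\ell\ge-\ell$, and by Claim~\ref{cl:ptr}(b) the product is a lower bound on $\pr\{\Lambda_{(k-1)\ell}\ge-\ell\}$. If all later positions are neutral, the lag then reaches $0$, by the minimality of $k$.

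Now fix $k$ and condition on $\bfw(k\ell,L]$. The word $\bfv_j$ has excess $-1$. It lies to the left of $\bfu_j$ for deletions and to its right for insertions. Hence we can average over the blocks one at a time, in decreasing or increasing order respectively, using Lemma~\ref{lm:sharp}. Since $r^{-\alpha}=q$, the index $k$ contributes at most $q^\ell|A_k|\ell^{Cm}$ to $\E h^{-\alpha}$. Summing over $k$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:local}
For a subcritical channel, $N\ge2$, and uniform $\bfw\in\Sigma_q^N$,
$$\E F(\bfw)^{-\alpha}\le\exp(CN^{3/4}\ln N).$$
\end{theorem}
\begin{IEEEproof}
Let $\ell=\lceil N^{1/4}\rceil$. Fix $\bfv\neq\bfw$ of nonpositive excess, and let $\lambda_i$ be the lag of the noiseless pointer. Since $\bfw\not\preceq\bfv$, the trace refutes $\bfv$ whenever $\Lambda_N\ge\min\{\lambda_N,1\}$. Call $i$ a \emph{break} if $\lambda_i>\lambda_{i-1}$. Let $i^*$ be the $\ell^2$-th break, or $N$ if there are fewer breaks.

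Removing the breaks cuts $\bfw(0,i^*]$ into at most $\ell^2$ pieces $\bfw_1,\bfw_2,\ldots$. Each piece equals the factor of $\bfv$ over which the noiseless pointer passes while reading it. We apply Claim~\ref{cl:ptr}(b) to the pieces and require the breaks to be neutral. This gives
$$\pr\{\Lambda_{i^*}\ge\lambda_{i^*}\}\ge r^{\ell^2}\prod_jh(\bfw_j).$$

If $i^*<N$ then $\lambda_{i^*}\ge\ell^2$. Divide $\bfw(i^*,N]$ into blocks $\bfu_1,\ldots,\bfu_m$ of length $\ell$ and a shorter remainder, and put $\bfv_j=\bfv(i^*+(j-1)\ell,\,i^*+j\ell-s]$. Given $\Lambda_{i^*}\ge\ell^2$, for each $d\in[\ell]$ we have $\Lambda_N\ge d\ell$ with probability at least $r^\ell\prod_kf(\bfu_k,\bfv_{k+sd})$.

For a residue $a$ modulo $\ell$, let $j(k,a)$ be the element of $\{k+sd:d\in[\ell]\}$ which is congruent to $a$. Then
$$\max_d\prod_kf(\bfu_k,\bfv_{k+sd})\ge\min_a\prod_kf(\bfu_k,\bfv_{j(k,a)}),$$
because the two families of $\ell$ products have the same geometric mean. A product on the right involves at most $m/\ell+2$ of the words $\bfv_j$. Let $g$ be its minimum over $a$ and over all values of these words, so that $g$ depends only on $\bfw(i^*,N]$. For fixed $i^*$, Lemma~\ref{lm:sharp} and a sum over all choices give
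$$\E g^{-\alpha}\le\ell\,q^{(\ell+1)(m/\ell+2)}\ell^{Cm}.$$

We have shown that $F(\bfw)\ge r^{\ell^2+\ell}g\prod_jh(\bfw_j)$ for one of at most $(N+1)^{\ell^2}$ choices of the breaks, where $g=1$ if $i^*=N$. For each fixed choice the factors are independent. By Lemma~\ref{lm:self}, $\E F^{-\alpha}\le N^{C(\ell^3+N/\ell)}$.
\end{IEEEproof}

\section{Distant Words}\label{sec:far}

Theorem~\ref{th:local} will be used on words of length $O(\ln t)$. For longer words we show that a competitor of small excess, if it is far from $\bfw$, is refuted almost surely. By Lemma~\ref{lm:free}, the lag drifts upwards unless $\bfv$ is locally correlated with $\bfw$. The idea is that one factor of $\bfv$ can be correlated with only a few places in $\bfw$, whereas the lag has to descend through many levels.

Let $N$ be large, $\ell=\lceil\ln^3N\rceil$, $\ell'=\lfloor\eps_0\ell\rfloor$, and $m=\lfloor N/\ell\rfloor$. Divide $\bfw\in\Sigma_q^N$ into blocks $\bfu_1,\ldots,\bfu_m$ of length $\ell$ and a remainder. A word of excess $\ell'$ over $\bfu_k$ \emph{traps} $\bfu_k$ if it explains its trace with probability more than $1/(2N)$. A fixed word traps a uniform block with probability at most $2Ne^{-c\ell}$. So for uniform $\bfw$, some word traps $K$ blocks with probability at most $q^{2\ell}(2N^2e^{-c\ell})^K$. Fix a constant $K$ for which this is $o(1)$, and call $\bfw$ \emph{ordinary} if no word traps $K$ of its blocks.

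\begin{lemma}\label{lm:barrier}
For every $\nu\in(0,1)$ there is $J$ such that the following holds for large $N$, ordinary $\bfw$, any $\bfv$, and any $\kappa\ge0$. Let $b_1,\ldots,b_m\in[-\ell,\ell']$ be integers with $\sum_kb_k\ge\ex(\bfw,\bfv)+\nu N$. Assume that whenever $b_k>-\ell$, every factor $\bfv'$ of $\bfv$ with $\ex(\bfu_k,\bfv')=b_k-1$ satisfies $f(\bfu_k,\bfv')\ge e^{-\kappa}$. Then
$$1-f(\bfw,\bfv)\le\big(1-\tfrac12e^{-J\kappa}\big)^{\nu N/(10\ell)}.$$
\end{lemma}
\begin{IEEEproof}
The \emph{window at $j$} is the factor $\bfv(j,j+\ell+s\ell']$ of the extended word. The windows at positions outside $[0,|\bfv|-2\ell]$ take $O(\ell)$ distinct values, so they trap $O(\ell)$ blocks. Reset $b_k=-\ell$ for these blocks. This lowers $\sum b_k$ by $o(N)$.

Let $R=\lfloor\nu N/2\rfloor$. For $d\in[R]$, \emph{barrier $d$} is the sequence $\beta_k^d=b_1+\cdots+b_k-d$, $0\le k\le m$. Its $k$-th step is \emph{hard} if the window at $j=(k-1)\ell+s\beta^d_{k-1}$ traps $\bfu_k$. Here $j\in[-N,3N]$, and the pair $(j,k)$ determines $d$. So there are at most $5KN$ hard steps in total, and at least half of the barriers have at most $J=30K/\nu$ hard steps. Among these, choose at least $\nu N/(10\ell)$ barriers $d_1<d_2<\cdots$ at mutual distance at least $2\ell$.

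Suppose that $\Lambda_{(k-1)\ell}\ge\beta^d_{k-1}$. By Claim~\ref{cl:ptr}, $\Lambda_{k\ell}\ge\beta^d_k$ holds with conditional probability at least $e^{-\kappa}$ if the step is hard, and at least $1-1/(2N)$ otherwise. Hence a lag which is on or above a chosen barrier remains so at all later block ends with probability at least $\frac12e^{-J\kappa}$.

If $\Lambda_{m\ell}\ge\beta_m^d$ for some $d$, then $\Lambda_N\ge\sum b_k-R-\ell>\ex(\bfw,\bfv)$. So the trace is explained only if the lag falls below every chosen barrier. It starts above all of them, and relative to them it drops by at most $2\ell$ per block. Thus, when it first falls below barrier $d_i$, it is still on or above barrier $d_{i+1}$. The bound follows by conditioning at these successive times.
\end{IEEEproof}

Call a function $\varphi(N)$ \emph{valid for negative excess} if for every $\delta\in(0,1)$, with probability $1-o(1)$ over a uniform $\bfw\in\Sigma_q^N$, all $\bfv$ with $\ex(\bfw,\bfv)\le-\delta N$ satisfy $f(\bfw,\bfv)\ge\varphi(N)$. Call it \emph{valid for distant words} if for every $\delta\in(0,1)$ there is $\eps>0$ such that the same holds for all $\bfv$ with $\ex(\bfw,\bfv)\le\eps N$ and $d_L(\bfw,\bfv)\ge\delta N$.

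\begin{lemma}\label{lm:boot}
The function $1-e^{-\sqrt N}$ is valid in both senses.
\end{lemma}
\begin{IEEEproof}
Let $\varphi_0=r^N$, $\varphi_1=\exp(-\ln^4N)$, and $\varphi_2=1-e^{-\sqrt N}$. By Claim~\ref{cl:ptr}(c), $\varphi_0$ is valid in both senses. For $i\in\{0,1\}$ and $e^{-\kappa}=\varphi_i(\ell)$, the conclusion of Lemma~\ref{lm:barrier} implies $f\ge\varphi_{i+1}(N)$ for large $N$. We use this to pass from $\varphi_i$ to $\varphi_{i+1}$.

\emph{Negative excess.} With probability $1-o(1)$, $\bfw$ is ordinary and all but $o(m)$ blocks satisfy the statement for $\varphi_i$ with parameter $\delta/4$. Put $b_k=-\lceil\delta\ell/4\rceil$ for these blocks and $b_k=-\ell$ for the rest, and apply Lemma~\ref{lm:barrier} with $\nu=\delta/2$. Two such steps show that $\varphi_2$ is valid for negative excess.

\emph{Distant words.} Given $\delta$, choose constants $\eta,\delta_1,\eps_1,\nu$ in this order, each sufficiently small, so that $\eps_1\le\eps_0$ is admissible for $\varphi_i$ and $\delta_1$. We prove the statement for $\varphi_{i+1}$ with $\eps=\nu$.

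A block is \emph{typical} if it satisfies the distant-word statement for $\varphi_i$ with $(\delta_1,\eps_1)$, and the negative-excess statement for $\varphi_2$ with $\nu$. A word is \emph{foreign} to $\bfu_k$ if its excess is at most $\eps_0\ell$ and it is within distance $2\sqrt\eta\,\ell$ of a concatenation of at most four factors of the other blocks. With probability $1-o(1)$, the word $\bfw$ has the following properties.
\begin{enumerate}
\item[(i)] It is ordinary, all but $o(m)$ of its blocks are typical, and $f(\bfw,\bfv)\ge\varphi_2(N)$ whenever $\ex(\bfw,\bfv)\le-\nu N$.
\item[(ii)] Factors of length at least $\eta\ell/2$ of two different blocks are at distance more than $2\delta_1\ell$.
\item[(iii)] For each $k$, the trace of $\bfu_k$ is explained by some foreign word with probability at most $1/N$.
\end{enumerate}
Indeed, (ii) follows from the bound on the size of balls. For (iii), the foreign words are independent of $\bfu_k$, and there are at most $N^{C}e^{\zeta\ell}$ of them, where $\zeta\to0$ as $\eta\to0$. So Lemma~\ref{lm:free} and Markov's inequality apply.

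Fix such a $\bfw$, and fix $\bfv$ with $\ex(\bfw,\bfv)\le\nu N$ and $d_L(\bfw,\bfv)\ge\delta N$. By (i), we may assume $\big||\bfv|-N\big|\le\nu N$. A typical block $\bfu_k$ is \emph{copied} if some factor $\bfc_k$ of $\bfv$ is at distance less than $\delta_1\ell$ from it. Put $b_k=-\ell$ for atypical blocks, $b_k=-\lceil\nu\ell\rceil$ for copied blocks, and $b_k=\lfloor\eps_1\ell\rfloor$ for the rest. If $\sum b_k\ge2\nu N$, Lemma~\ref{lm:barrier} gives $f(\bfw,\bfv)\ge\varphi_{i+1}(N)$.

Otherwise all but $O(\nu/\eps_1)m$ blocks are copied. By (ii), two copies overlap in fewer than $\eta\ell$ positions. Remove the last $\lceil\eta\ell\rceil$ symbols of each copy. The copies are now disjoint, each is within distance $2\eta\ell$ of its block, and they cover all but $4\eta N$ positions of $\bfv$.

Call $k$ \emph{exceptional} if $\bfu_k$ is typical and its trace is explained by a foreign word or by a factor of $\bfv$ of excess at most $-\nu\ell$. These events are independent, and each has probability at most $1/N+O(N^2)e^{-\sqrt\ell}=o(1)$. So, except with probability $e^{-m}\le e^{-\sqrt N}$, at most $\nu m$ indices are exceptional. It remains to show that in this case $\bfv$ does not explain the trace.

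Suppose it does, and split $\bfv$ into factors $\bfv_1,\ldots,\bfv_{m+1}$ which explain the traces of the blocks and of the remainder. All their excesses are at least $-\ell$, all but $O(\nu)m$ exceed $-\nu\ell$, and their sum is at most $\nu N$. Hence only $O(\nu)m$ of them exceed $\eps_0\ell$. Also, only $O(\sqrt\eta)m$ of the $\bfv_k$ contain more than $\sqrt\eta\,\ell$ uncovered positions.

Consider any other $k\le m$ which is copied and not exceptional. As $|\bfv_k|\le2\ell$, the factor $\bfv_k$ meets at most four copies. One of them is $\bfc_k$, since otherwise $\bfv_k$ would be foreign. Disjoint copies $\bfc_k$ which meet their own $\bfv_k$ appear in $\bfv$ in the order of their indices. Aligning them with their blocks gives $d_L(\bfw,\bfv)=O(\sqrt\eta)N<\delta N$, a contradiction.
\end{IEEEproof}

The probabilities can now be made exponentially small.

\begin{theorem}\label{th:far}
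For a subcritical channel and every $\delta\in(0,1)$ there are $\eps,c>0$ such that the following holds for large $N$. With probability at least $1-e^{-cN}$ over a uniform $\bfw\in\Sigma_q^N$, every $\bfv$ with $\ex(\bfw,\bfv)\le\eps N$ and $d_L(\bfw,\bfv)\ge\delta N$ satisfies $f(\bfw,\bfv)\ge1-e^{-cN}$.
\end{theorem}
\begin{IEEEproof}
Take $\eps_1<1$ from Lemma~\ref{lm:boot} for $\delta/2$, and let $\eps$ be small compared with $\eps_1\delta$. This time the block length $\ell$ is a large constant. Call a block typical if it satisfies both statements of Lemma~\ref{lm:boot}, with parameters $\eps$ and $(\delta/2,\eps_1)$ respectively. With probability $1-e^{-cN}$, at most $\eps m$ of the $m$ blocks are atypical. Fix such a $\bfw$ and any $\bfv$ of excess at most $\eps N$.

Let $\bfv_k$ be the factor over which the pointer passes during block $k$. Its excess $X_k$ is the increment of the lag. Call $k$ exceptional if $X_k\le-\eps\ell$, or if $X_k\le\eps_1\ell$ and $d_L(\bfu_k,\bfv_k)\ge\delta\ell/2$. Given the past, there are at most $2\ell+1$ candidates for such a factor. So a typical block is exceptional with conditional probability at most $(2\ell+1)e^{-\sqrt\ell}$. Hence, with probability $1-e^{-cN}$, at most $2\eps m$ blocks are exceptional.

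Assume this, and assume that $\bfv$ explains the trace, so that $\Lambda_N\le\eps N$. The negative $X_k$ sum to at least $-3\eps N$. Therefore $\sum|X_k|=O(\eps N)$, the pointer ends within $O(\eps N)$ of $|\bfv|$, and only $O(\eps/\eps_1)m$ blocks have $X_k>\eps_1\ell$. Applying~\eqref{eq:triv} to these blocks and to the exceptional ones, we get $d_L(\bfw,\bfv)\le\delta N/2+O(\eps/\eps_1)N<\delta N$.
\end{IEEEproof}

\section{Multiple Deletion or Insertion Channels}\label{sec:main}

We return to $t$ traces. Given a consistent word $\bfz$, we cut $\bfx$ and $\bfz$ repeatedly at corresponding places, using Theorem~\ref{th:far}, until the pieces are short enough for Theorem~\ref{th:local}. The scheme resembles a Calder\'on--Zygmund stopping-time decomposition. It is convenient to extend $\bfx$ and the noise of all channels to i.i.d.\ sequences indexed by the integers. Consistency still refers to the positions in $(0,n]$.

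Fix a large constant $M\ge10/\eta_0$, which depends only on $q$ and $p$, and let $\theta=1/(2M)$. A trace is \emph{quiet} to the right of $i$ if no interval $(i,i+L]$ with $L\ge M$ is shiftable for it. It is \emph{clean} to the right of $i$ if in addition it is noiseless on $(i,i+M]$. Let $M^+(i)$ be the supremum of $M$ and the lengths of its shiftable intervals $(i,i+L]$. The notions to the left of $i$, and $M^-(i)$, are defined symmetrically.

A \emph{splitting} of $\bfv$ for $\bfy_{(a,b]}$ is a nondecreasing map $\psi$ on $[a,b]$, with $\psi(a)=0$ and $\psi(b)=|\bfv|$, such that $\bfv(\psi(h-1),\psi(h)]$ explains $\bfy_{(h)}$ for each $h$. We say that $\psi$ \emph{respects} the pair $(i,j)$ if
\begin{equation}\label{eq:resp}
-3M^-(i)\le s\,(\psi(i)-j)\le3M^+(i),
\end{equation}
where the left bound is replaced by $0$ if the trace is clean to the left of $i$, and likewise on the right.

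An optimal alignment of $\bfx(a,b]$ with $\bfv$ is encoded by a nondecreasing map $\pi$ with the same end values. Its $h$-th piece $\bfv(\pi(h-1),\pi(h)]$ contains the partner of $x_h$, if there is one, and no other matched symbol. Let $\xi_h$ count the unmatched symbols among $x_h$ and this piece, so that $\sum\xi_h=d_L(\bfx(a,b],\bfv)$. A point $i$ is \emph{smooth} if the average of $\xi$ is at most $\theta$ on every subinterval of $(a,b]$ of the form $(i,i+L]$ or $(i-L,i]$.

\begin{lemma}\label{lm:cut}
If $i$ is smooth, then every splitting of $\bfv$ for $\bfy_{(a,b]}$ respects $(i,\pi(i))$. At most $2d_L(\bfx(a,b],\bfv)/\theta$ points are not smooth.
\end{lemma}
\begin{IEEEproof}
Let $\Delta=s(\psi-\pi)$. We prove the right bound in~\eqref{eq:resp}; the left one follows by reversing all words. Assume $\Delta(i)>0$, and let $L$ be maximal such that $\Delta>0$ on $[i,i+L]$. Then $i+L<b$, since $\Delta(b)=0$.

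At position $h$, the function $\Delta$ drops by at most $1+\xi_h$, and by at most $\xi_h$ if $h$ is noiseless. Hence $\Delta(i)\le2(L+1)$ and $\Delta(i+L)\le1+\theta(L+1)$. Since $\theta M<1$, we have $\xi=0$ on $(i,i+M]$, so a trace which is noiseless there has $L\ge M$. It therefore suffices to show that $I=(i,i+L]$ is shiftable when $L\ge M$.

For deletions, take a retained $h\in I$ with $\xi_h=0$. The splitting places $x_h$ at a position of $\bfv$ beyond $\psi(h-1)\ge\pi(h)$. Map $h$ to the partner of this position in the alignment, which is to the right of $h$. The partner exists and lies in $I$ for all but $\theta L+\Delta(i+L)$ such $h$.

For insertions, take $h\in I$ with $\xi_h=0$. Then $v_{\pi(h)}=x_h$ and $\pi(h)>\psi(h)$. So the splitting places this symbol in $\bfy_{(h')}$ for some $h'>h$, and we map $h$ to that place. It lies in $\bfy_I$ for all but $\Delta(i+L)$ such $h$.

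In both cases the map is increasing, preserves symbols, and omits at most $1+4\theta L\le\eta_0L$ marks. Thus $I$ is shiftable.

For the count, take the leftmost point $i$ with a violating interval $(i,i+L]$, skip to $i+L$, and repeat. The selected intervals are disjoint, so their total length is at most $\sum\xi_h/\theta$. This length bounds the number of points with a violation on the right. The left side is the same.
\end{IEEEproof}

Let $\delta=\theta/20$, take $\eps\le1/10$ from Theorem~\ref{th:far}, and let $T_0=\lceil C_0\ln t\rceil$ for a large constant $C_0$. A point is \emph{regular} if on each of its two sides at least $3t/4$ traces are quiet. An interval $I=(a,b]$ of length $T>T_0$ is \emph{bad} if one of the following holds.
\begin{enumerate}
\item[(B1)] Some $\bfv$ with $\ex(\bfx_I,\bfv)\le\eps T$ and $d_L(\bfx_I,\bfv)\ge\delta T$ explains all of $\bfy^1_I,\ldots,\bfy^t_I$.
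\item[(B2)] $M^+(i)$ or $M^-(i)$ exceeds $\eps T/20$ for some trace and some $i\in[a,b]$.
\item[(B3)] More than $T/10$ points of $[a,b]$ are not regular.
\end{enumerate}
The two \emph{outer sides} of $I$ are the left of $a$ and the right of $b$. An interval of length $T\le T_0$ is \emph{bad} if the following holds for some, possibly empty, set $S$ of outer sides.
\begin{enumerate}
\item[(B4)] At least $t/2$ traces are quiet on all sides in $S$, and some $\bfv\ne\bfx_I$ of nonpositive excess explains $\bfy^k_I$ for every trace $\bfy^k$ which is clean on all sides in $S$.
\end{enumerate}
None of these conditions involves $\bfz$. Let $Z_a$ be the total length of the bad intervals of the form $(a,b]$.

\begin{lemma}\label{lm:bad}
$\E Z_a\le t^{-\alpha+o(1)}$ as $t\to\infty$.
\end{lemma}
\begin{IEEEproof}
First let $T>T_0$. Only words of length at most $2T$ matter in (B1). By Theorem~\ref{th:far}, its probability is at most $e^{-cT}+q^{2T+1}e^{-cTt}$. By Lemma~\ref{lm:shift}, (B2) has probability at most $CtTe^{-cT}$.

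For (B3), call an interval of length $L\ge M$ \emph{suspicious} if it is shiftable for more than $te^{-c_0L/2}$ traces. This has probability at most $e^{-c_0L/2}$, independently for disjoint intervals. As $M$ is large, a point with fewer than $3t/4$ quiet traces on its right starts a suspicious interval. If there are more than $T/20$ such points, the greedy selection of Lemma~\ref{lm:cut} gives disjoint suspicious intervals which start in $[a,b]$ and have total length more than $T/20$. Summing over all such families bounds the probability by
$$e^{-c_0T/80}\Big(1+\sum_{L\ge M}e^{-c_0L/4}\Big)^{T+1}\le e^{-c_0T/200}.$$
The left side is symmetric. So for large $C_0$ and $t$, the intervals longer than $T_0$ contribute at most $t^{-\alpha}$ to $\E Z_a$.

Now let $T\le T_0$. By Theorem~\ref{th:local} and Markov's inequality,
$$\pr\{F(\bfx_I)\le t^{-1}\ln^2t\}\le t^{-\alpha+o(1)}.$$
Condition on an $\bfx$ outside this event, and fix $S$. The traces are now independent. Let $Q$ be the probability that a trace is quiet on the sides in $S$. If $Q\le1/4$, the first part of (B4) has probability at most $e^{-t/8}$.

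Assume $Q>1/4$. Undoing noise preserves quietness, so a trace is clean on the sides in $S$ with probability at least $(1-p)^{2M}/4$. This event is independent of the noise inside $I$. Hence a given $\bfv$ survives all clean traces with probability at most $\exp(-c\ln^2t)$. It suffices to consider words of length at most $2T+1$, and there are only $t^{O(1)}$ of them. Thus (B4) has probability at most $t^{-\alpha+o(1)}$, and the sum over $T\le T_0$ costs a factor of at most $T_0^2$.
\end{IEEEproof}

We can now prove the stability theorem.

\begin{theorem}\label{th:stab}
For a subcritical channel there are constants $C,t_0$ and a function $\beta(t)=t^{-\alpha+o(1)}$ with the following property. For all $t\ge t_0$ and $n\ge1$ there is a random integer $B_n\ge0$ with $\E B_n\le\beta(t)n$ such that \emph{every} consistent word $\bfz$ satisfies
$$d_L(\bfx,\bfz)\le C\ln t\cdot\big(\ex(\bfx,\bfz)+B_n\big).$$
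For fixed $t$, $\pr\{B_n>2\beta(t)n\}\to0$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $B_n=8\sum_{a=0}^{n-1}Z_a$ and $\beta(t)=8\E Z_0+t^{-\alpha}$. The statements on the size of $B_n$ follow from Lemma~\ref{lm:bad} and the ergodic theorem.

Fix a consistent $\bfz$ and a splitting $\psi_k$ of $\bfz$ for each trace. A \emph{landmark} is a pair $(i,j)$ such that $i$ is regular and every $\psi_k$ respects $(i,j)$. The pairs $(0,0)$ and $(n,|\bfz|)$, through which every splitting passes, also count as landmarks. We start with these two. For consecutive landmarks $(a,j_a)$ and $(b,j_b)$, write $I=(a,b]$, $T=|I|$, $\bfz^I=\bfz(j_a,j_b]$, and $e_I=\ex(\bfx_I,\bfz^I)$.

\emph{Subdivision.} Suppose that $T>T_0$, $I$ is not bad, and $e_I\le\eps T/2$. Let $\mu=\lceil3\eps T/20\rceil$, and let $\bfv$ be the part of $\bfz$ in $(j_a-s\mu,\,j_b+s\mu]$. Since (B2) fails, \eqref{eq:resp} shows that $\bfv$ contains each $\bfz(\psi_k(a),\psi_k(b)]$ in the deletion case, and is contained in it in the insertion case. Thus $\psi_k$ induces a splitting of $\bfv$ for $\bfy^k_I$, by enlarging its two end pieces or by restricting its pieces to $\bfv$, respectively.

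The excess of $\bfv$ is at most $\eps T$, so $d_L(\bfx_I,\bfv)<\delta T$ since (B1) fails. By Lemma~\ref{lm:cut}, at most $T/10$ points are not smooth. Since (B3) fails, there is a smooth regular point $i$ at distance at least $T/4$ from $a$ and $b$. Let $j$ be the position of $\bfz$ which corresponds to $\pi(i)$. It is at distance at least $T/5>\mu$ from both ends of $\bfv$. Hence $j_a<j<j_b$, and the inequalities of Lemma~\ref{lm:cut} pass from the induced splittings to the $\psi_k$. So $(i,j)$ is a landmark, and we add it.

\emph{The final intervals.} Repeat this as long as possible. Let $d_I=d_L(\bfx_I,\bfz^I)\le2|I|+|e_I|$. Each final interval is of one of three types.

1) $I$ is not bad and $|I|>T_0$. Then $e_I>\eps|I|/2$, so $d_I\le(1+4/\eps)e_I$.

2) $I$ is not bad and $|I|\le T_0$. Let $S$ consist of the outer sides at those endpoints which differ from $0$ and $n$. By regularity, at least $t/2$ traces are quiet on these sides. A trace which is clean on them satisfies $s(\psi_k(a)-j_a)\ge0$ and $s(\psi_k(b)-j_b)\le0$, so $\bfz^I$ explains $\bfy^k_I$. Since (B4) fails, either $\bfz^I=\bfx_I$ or $e_I\ge1$. In both cases $d_I\le(2T_0+1)e_I$.

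3) $I$ is bad. Then $e_I\ge-7|I|$. This follows from~\eqref{eq:triv} if $I=(0,n]$. Otherwise $I$ was cut from an interval of length $T\le4|I|$, whose part of $\bfz$ has length at most $(1+\delta)T+2\mu\le2T$. Consequently $d_I\le9(e_I+8|I|)$.

The numbers $e_I$ sum to $\ex(\bfx,\bfz)$, and the bad final intervals have total length at most $B_n/8$. Adding the three bounds gives $d_L(\bfx,\bfz)\le3T_0(\ex(\bfx,\bfz)+B_n)$ for large $t$.
\end{IEEEproof}

The matching lower bounds come from runs. Let $L$ be the least integer with $tr^L\le1/2$. Then $L=O(\ln2t)$ and $q^{1-L}\ge(2t)^{-\alpha}$. Divide $\bfx$ into blocks of length $L$ and a remainder. Call a block \emph{flexible} if it has the form $a^L$ and every channel deletes one of its symbols or, for insertions, inserts another $a$ in it.

A block $a^L$ fails to be flexible with probability at most $tr^L\le1/2$. So the number $X$ of flexible blocks is binomial, with
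\begin{equation}\label{eq:flex}
\E X\ge\tfrac12\lfloor n/L\rfloor(2t)^{-\alpha}.
\end{equation}
Replacing every flexible block $a^L$ by $a^{L-s}$ gives a consistent word $\bfx^*$ of excess $-X$.

\begin{theorem}\label{th:err}
Let the channel be $\del(p)$ with $0<p<\frac{q-1}{q+1}$, or $\ins(p)$ with $0<p<1$.
\begin{enumerate}
\item[(a)] As $t\to\infty$, uniformly over $n\ge\ln^2t$ and over all parsimony decoders $\cD$,
$$\perr(n,t,\cD)=t^{-\alpha+o(1)}.$$
The upper bound holds for every $n$, and for every decoder which returns a consistent word of nonpositive excess. This includes the ML decoder over $\Sigma_q^n$.
\item[(b)] Fix $\gamma>0$ and let $n\to\infty$. If $t\ge n^{1/\alpha+\gamma}$, then with probability $1-o(1)$, $\bfx$ is the only consistent word of nonpositive excess. If $t\le n^{1/\alpha-\gamma}$, then with probability $1-o(1)$, $\bfx$ is not parsimonious.
\end{enumerate}
\end{theorem}
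\begin{IEEEproof}
A parsimonious word has nonpositive excess because $\bfx$ is consistent. The ML word has excess zero, and it is consistent because its likelihood is positive. So the upper bound in (a) follows from Theorem~\ref{th:stab}. A parsimonious word has excess at most $-X$, and hence distance at least $X$ from $\bfx$. The lower bound follows from~\eqref{eq:flex}.

In the first case of (b), $\E B_n\to0$. Thus $B_n=0$ with probability $1-o(1)$, and Theorem~\ref{th:stab} applies. In the second case $\E X\to\infty$, so $X\ge1$ with probability $1-o(1)$.
\end{IEEEproof}

Next we allow an arbitrary code. Over the deletion channel, a codeword has positive likelihood exactly when it is consistent. A decoder which is never wrong must therefore declare an erasure unless exactly one codeword is consistent. The \emph{erasures-only capacity} $\cp(\del(p),t)$ is the supremum of the rates $\frac1n\log_q|\cC|$ for which the average erasure probability can be made to vanish as $n\to\infty$; see~\cite{F68,CN95}.

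\begin{theorem}\label{th:cap}
For $0<p<\frac{q-1}{q+1}$, as $t\to\infty$,
$$\cp(\del(p),t)=1-t^{-\alpha+o(1)}.$$
\end{theorem}
\begin{IEEEproof}
Fix a large $t$, and draw the codewords independently and uniformly. By Theorem~\ref{th:stab}, with probability $1-o(1)$ all consistent words of length $n$ lie within distance $\gamma n$ of the transmitted one, where $\gamma=2C\beta(t)\ln t$. There are at most $q^{O(\gamma\ln(1/\gamma))n}$ such words. So every rate below $1-O(\gamma\ln(1/\gamma))$ is achievable.

Conversely, let $\cC$ have erasure probability at most $1/2$, and let $\mu$ be the right side of~\eqref{eq:flex}. For a uniform word, $\pr\{X<\mu/2\}\le e^{-\mu/8}$. Suppose $|\cC|\ge4q^ne^{-\mu/8}$. Then this probability is at most $1/4$ for a uniform codeword. So at least $|\cC|/4$ codewords $\bfx$ have a noise pattern for which decoding succeeds and $X\ge\mu/2$.

For such a pattern, $\bfx^*$ is a subsequence of $\bfx$. It is a subsequence of no other codeword, since that codeword would be consistent too. Hence $\bfx^*$ determines $\bfx$, and it has length at most $n-\mu/2$. This gives $|\cC|\le8q^{n-\mu/2}$. In either case the rate is at most $1-c\mu/n+o(1)$.
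\end{IEEEproof}

\section{Large Deletion Probability}\label{sec:thr}

This section shows that the bound $\frac{q-1}{q+1}$ in Theorem~\ref{th:err} cannot be raised. We do so by finding the length of the SCS for every deletion probability.

\begin{theorem}\label{th:thr}
Consider $\del(p)$ with any $0<p<1$, and let $\rho=\min\{1,(1-p)\frac{q+1}2\}$. For every $\delta\in(0,\rho)$ there are $t_0,c>0$ such that for large $n$ and $t_0\le t\le e^{cn}$, the SCS of the traces has length between $(\rho-\delta)n$ and $(\rho+\delta)n$ with probability at least $1-e^{-cn}$. The upper bound also holds for $t<t_0$.
\end{theorem}
\begin{IEEEproof}
If $\rho=1$, the upper bound is given by $\bfx$. Otherwise, run the pointer on the alternating sequence. Each retained symbol moves it by exactly its rank, so its final position is a sum of $n$ bounded i.i.d.\ variables of mean $\rho$. Hoeffding's inequality and a union bound over the traces give the upper bound.

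For the lower bound, choose $r'\in[1-p,1)$ with $r'>\frac2{q+1}$ and $(1-p)/r'>\rho-\delta/2$. Generate a trace in two stages, with retention probabilities $(1-p)/r'$ and then $r'$. The intermediate word $\bfx'$ is uniform given its length $N$, and $N\ge(\rho-\delta/2)n$ except with probability $e^{-cn}$. In that case a word of length at most $(\rho-\delta)n$ has length at most $(1-\delta/2)N$.

The second stage is subcritical. Let $Q(\bfx)$ be the maximum of $\pr\{\bfy\preceq\bfv\mid\bfx\}$ over the words $\bfv$ of length at most $(\rho-\delta)n$. Theorem~\ref{th:far} gives
$$\E Q(\bfx)\le\E\max_{\bfv}\pr\{\bfy\preceq\bfv\mid\bfx'\}\le e^{-cn}.$$
So $Q(\bfx)\le e^{-cn/2}$ except with probability $e^{-cn/2}$. For such $\bfx$, some word of this length explains $t_0$ traces with probability at most $q^{n+1}e^{-cnt_0/2}$, which is exponentially small for large $t_0$.
\end{IEEEproof}

For $p>\frac{q-1}{q+1}$ we have $\rho<1$. Every parsimony decoder then has error rate at least $1-\rho-\delta-o(1)$ for all $t\le e^{cn}$. Moreover, for $t\ge t_0$ an alternating sequence, which does not depend on $\bfx$ at all, is with high probability a common supersequence within $2\delta n$ of the optimal length.

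\section{Conclusion}\label{sec:conc}

For a random word and a fixed error probability, the two error patterns singled out in~\cite{SYY20} govern different aspects of decoding over many channels. Runs determine the exponent of the error rate of SCS and LCS decoding in the subcritical range, and alternating sequences determine where this range ends. The following problems remain open.
\begin{enumerate}
\item Find the error rate of SCS decoding at $p=\frac{q-1}{q+1}$.
\item For larger $p$, find the exponential growth rate of the number of channels needed for exact SCS decoding, and find the erasures-only capacity.
\item Determine the error rate of the ML decoder for fixed $p$, for which Theorem~\ref{th:err} gives only an upper bound.
\item Extend the analysis to channels with both insertions and deletions, where the natural counterpart of these decoders is the median studied in~\cite{CDK21}.
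\end{enumerate}

\end{document}
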